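\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[toc,page]{appendix}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\real}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\smid}{\hat\sigma^2_{\mathrm{mid}}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\Prob}{pr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\title{The minimax risk of estimating the error variance\\ in a high-dimensional linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
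For any design matrix, the natural lasso of Yu and Bien estimates the error variance of a Gaussian linear model with relative mean squared error $O\{n^{-1}(1+R^2\log p)\}$, where $R$ bounds $\norm{\beta^*}_1/\sigma$. They left open whether this is the best possible. We propose the midpoint lasso, which requires no knowledge of $\sigma$ or $R$ and whose bound, also free of design assumptions, has $\log(p/n)$ in place of $\log p$ and a leading constant four times smaller. We then show that the minimax risk under the least favorable design is asymptotically equal to $2/n+R^2\log(p/n)/(2n)$, whenever this quantity tends to zero and $(\log\log n)^2\ll\log(p/n)\ll n^{1/2}$. A rescaling of the midpoint lasso attains this risk. Not knowing $R$ multiplies the second term by exactly four, so neither leading constant in our bound can be improved. The lower bound uses a recursively constructed design, and covers regimes in which the known lower bounds for Gaussian designs are polynomially smaller.
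\end{abstract}

\section{Introduction}
Consider the linear model
\begin{equation}\label{eq:model}
y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
\end{equation}
in which $X\in\real^{n\times p}$ is fixed and both $\beta^*$ and $\sigma^2$ are unknown. Throughout, a design is any matrix whose columns satisfy $\norm{X_j}_2^2=n$. When $p>n$, least squares typically leaves no residual from which to estimate $\sigma^2$, and many estimators start instead from the lasso \citep{tib96},
\begin{equation}\label{eq:lasso}
\hat\beta_\gamma\in\argmin_{\beta\in\real^p}\Big(\frac1n\norm{y-X\beta}_2^2+2\gamma\norm{\beta}_1\Big).
\end{equation}
The naive estimator is the mean of the squared residuals. \citet{reid16} adjust it for degrees of freedom, and the square-root/scaled lasso \citep{bcw11,sz12} removes the dependence of the tuning parameter on $\sigma$. The usual theory for such methods requires $X$ to be orthogonal or to satisfy a compatibility condition.

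\citet{yb19} obtain a guarantee for every design. Their natural lasso estimator $\hat\sigma^2_{\mathrm{nat}}$ is the optimal value of \eqref{eq:lasso}. Their main result, Theorem 3 in the arXiv version, states that for $c>1$ and $\gamma=\sigma(2cn^{-1}\log p)^{1/2}$,
\begin{equation}\label{eq:yb}
\E\Big\{\Big(\frac{\hat\sigma^2_{\mathrm{nat}}}{\sigma^2}-1\Big)^2\Big\}\le
\Big\{\Big(8c+\frac{8p^{1-8c}}{\log p}\Big)^{1/2}\frac{\norm{\beta^*}_1}{\sigma}\Big(\frac{\log p}{n}\Big)^{1/2}+\Big(\frac2n\Big)^{1/2}\Big\}^2 .
\end{equation}
They find the same rate for the naive and square-root lasso estimators, and leave open whether it is optimal.

In this paper we improve \eqref{eq:yb} and identify the best possible bound, including its constants. In Section~\ref{sec:mid} we define an estimator $\smid$, computed from one square-root lasso and one lasso with a tuning parameter that depends only on $n$ and $p$. Theorem~\ref{thm:upper} bounds its risk in finite samples. When $n\to\infty$, $p/n\to\infty$ and the right-hand side below tends to zero, the bound reads
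\begin{equation}\label{eq:intro}
\E\Big\{\Big(\frac{\smid}{\sigma^2}-1\Big)^2\Big\}\le\{1+o(1)\}\Big\{\frac2n+2\,\frac{\norm{\beta^*}_1^2}{\sigma^2}\,\frac{\log(p/n)}{n}\Big\},
\end{equation}
uniformly over designs.

Section~\ref{sec:minimax} gives matching lower bounds for $(\log\log n)^2\ll\log(p/n)\ll n^{1/2}$. There is a design on which no estimator improves either constant in \eqref{eq:intro}. If it is known that $\norm{\beta^*}_1\le R\sigma$, then the minimax risk on this design is
\[
\{1+o(1)\}\Big\{\frac2n+\frac{R^2\log(p/n)}{2n}\Big\},
\]
and a multiple of $\smid$ does at least this well on every design. In particular, within this range of $p$, the rate in \eqref{eq:yb} is optimal when $p\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$, and is not optimal when $p=n^{1+o(1)}$. All proofs are in the Appendices.

\section{An estimating equation from Stein's identity}
Fix $\lambda>0$, let $\C=\{v\in\real^n:\norm{X^Tv}_\infty\le n\lambda\}$, and write $\Pi_s$ for the Euclidean projection onto $s\C$. The residual of \eqref{eq:lasso} at $\gamma=\lambda s$ is $\Pi_s(y)$ \citep{tt12}. For fixed $s$, the identity of \citet{stein81} gives
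\begin{equation}\label{eq:stein}
\E\{y^T\Pi_s(y)\}=\sigma^2\E\{\dv\Pi_s(y)\}+\E\{(X\beta^*)^T\Pi_s(y)\}.
\end{equation}
The last term is at most $n\lambda s\norm{\beta^*}_1$ by H\"older's inequality, and it is nonnegative because $\Pi_s$ is odd and monotone. This suggests estimating $\sigma^2$ by the ratio of $y^T\Pi_s(y)$ to $\dv\Pi_s(y)$.

The argument behind \eqref{eq:yb} needs $\varepsilon$ to lie in $s\C$, which is the origin of the factor $\log p$. Equation \eqref{eq:stein} holds for every $\lambda$. It will be enough for $\varepsilon$ to lie near $s\C$, so that the divergence stays close to $n$. We therefore take, for the rest of the paper,
\begin{equation}\label{eq:lambda}
\lambda=n^{-1/2}t,\qquad t=\{2\log(20+20p/n)\}^{1/2}.
\end{equation}
The following is a direct consequence of inequalities of \citet{sidak67} and \citet{tal96}.

\begin{lemma}\label{lem:dist}
For every design, if $z\sim N(0,I_n)$, then $\E\norm{z-\Pi_1(z)}_2^2\le n/(10t)$.
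\end{lemma}

\section{The midpoint lasso estimator of error variance}\label{sec:mid}
As a pilot estimate of $\sigma$ we use the optimal value of the square-root lasso,
\begin{equation}\label{eq:pilot}
\hat s=\hat s(y)=\min_{\beta\in\real^p}\big(n^{-1/2}\norm{y-X\beta}_2+\lambda\norm{\beta}_1\big).
\end{equation}
Working with an optimal value, and bounding it from both sides by duality, follows \citet{yb19}. Let $\hat\beta$ solve \eqref{eq:lasso} with $\gamma=\lambda\hat s$, and put
\[
r=r(y)=y-X\hat\beta,\qquad \mathcal E=\{j:|X_j^Tr|=n\lambda\hat s\},\qquad \hat d=\rank(X_{\mathcal E}).
\]
Here $\hat d$ is the degrees of freedom estimate of \citet{tt12}. The midpoint lasso estimator is
\begin{equation}\label{eq:mid}
\smid=\frac{y^Tr}{\max(n-\hat d,\,n/2)}.
\end{equation}
The optimality conditions give $n^{-1}y^Tr=n^{-1}\norm r_2^2+\lambda\hat s\norm{\hat\beta}_1$, which is halfway between the naive and natural lasso estimators; hence the name. The denominator is a truncated version of that of \citet{reid16}, and \citet{lzf20} study the corresponding ratio for ridge regression. The estimator does not depend on which lasso solution is used, and it is scale equivariant.

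The pilot uses the same data as the lasso, but it changes the divergence in \eqref{eq:stein} by at most one.

\begin{lemma}\label{lem:det}
For every design, $\hat s$ is a norm on $\real^n$ with $\hat s(y)\le n^{-1/2}\norm y_2$, and
\begin{equation}\label{eq:scale}
\norm{\Pi_s(y)-r(y)}_2\le n^{1/2}|s-\hat s(y)|\qquad(s>0).
\end{equation}
The map $r$ is $2$-Lipschitz. Almost everywhere its Jacobian is $I_n-P+N$, where $P$ is an orthogonal projection of rank $\hat d$, and $N$ has rank at most one and $\norm N_F\le1$.
\end{lemma}

The two lemmas imply that $\smid$ is, to first order, the oracle $n^{-1}\norm\varepsilon_2^2$ plus a nonrandom bias of known sign. We write $K$ for absolute constants, and
\[
x=\lambda\norm{\beta^*}_1/\sigma,\qquad \eta(x)=(x+t^{-1}+n^{-1})^{1/8}.
\]

\begin{proposition}\label{prop:exp}
For every design, if $x\le1$, there is a nonrandom $b\in[0,x]$ such that
\[
\Big[\E\Big\{\Big(\frac{\smid}{\sigma^2}-\frac{\norm\varepsilon_2^2}{n\sigma^2}-b\Big)^2\Big\}\Big]^{1/2}\le K\eta(x)\,(n^{-1/2}+x).
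\]
\end{proposition}

\begin{theorem}\label{thm:upper}
In model \eqref{eq:model}, for all $n$ and $p$, every design, and all $(\beta^*,\sigma)$ with $x\le1$,
\[
\E\Big\{\Big(\frac{\smid}{\sigma^2}-1\Big)^2\Big\}\le\{1+K\eta(x)\}\Big\{\frac2n+2\,\frac{\norm{\beta^*}_1^2}{\sigma^2}\,\frac{\log(20+20p/n)}{n}\Big\}.
\]
\end{theorem}

When a bound on the signal is available, the bias can be centered.

\begin{corollary}\label{cor:known}
If $\norm{\beta^*}_1\le R\sigma$ and $\lambda R\le1$, then $\tilde\sigma^2_R=\smid/(1+\lambda R/2)$ satisfies
\[
\E\Big\{\Big(\frac{\tilde\sigma^2_R}{\sigma^2}-1\Big)^2\Big\}\le\{1+K\eta(\lambda R)\}\Big\{\frac2n+\frac{R^2\log(20+20p/n)}{2n}\Big\}.
\]
\end{corollary}

\begin{remark}
The restriction $x\le1$ loses nothing relative to \eqref{eq:yb}. If $x>1$ and $p\ge3$, the right-hand side of \eqref{eq:yb} exceeds one, which is the risk of the estimator zero.
\end{remark}

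We now compare these results with earlier bounds. For bounded $\norm{\beta^*}_1/\sigma$ and $p=O(n)$, Theorem~\ref{thm:upper} gives risk $O(n^{-1})$ on every design, whereas \eqref{eq:yb} gives $O(n^{-1}\log n)$. For $p=n^a$ with $a>1$, it reduces the signal term of \eqref{eq:yb} asymptotically by a factor of at least $4a/(a-1)$, and Corollary~\ref{cor:known} reduces it by at least $16a/(a-1)$. The organic lasso of \citet{yb19} also avoids knowledge of $\sigma$, but its bound retains $\log p$ and grows with the fourth power of $\norm{\beta^*}_1/\sigma$.

A sharper analysis of the estimator in \eqref{eq:yb} could not give the same gain. If all columns of $X$ are equal and $\beta^*$ has nonnegative entries, then \eqref{eq:lasso} is a one-dimensional problem, and solving it shows that $\E\hat\sigma^2_{\mathrm{nat}}-\sigma^2\ge2\gamma\norm{\beta^*}_1-\gamma^2-\sigma^2/n$. The leading term of \eqref{eq:yb} is thus attained.

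Smaller logarithms are also known in prediction. For the constrained lasso on an arbitrary design, \citet{bellec19} obtains a slow rate involving $\log\{2ep/(Rn^{1/2})\}$. For fixed $R$ and $p\ge n$, this is still of order $\log p$.

\section{The minimax risk of error variance estimation}\label{sec:minimax}
\subsection{Problem formulation}
For a design $X$ and $R\ge0$, define
\[
\mathcal M(X,R)=\inf_{\hat\sigma^2}\ \sup_{\sigma>0,\ \norm{\beta^*}_1\le R\sigma}\E\Big\{\Big(\frac{\hat\sigma^2}{\sigma^2}-1\Big)^2\Big\},
\]
where the estimator may depend on $X$ and $R$. The best bound that can hold without design assumptions is $\sup_X\mathcal M(X,R)$. We let $n\to\infty$, with $p$ and $R$ depending on $n$, and assume that
\begin{equation}\label{eq:growth}
\ell=\log(p/n)\quad\text{satisfies}\quad \ell/(\log\log n)^2\to\infty,\qquad \ell/n^{1/2}\to0 .
\end{equation}
This includes $p=n^a$ for every $a>1$. Under \eqref{eq:growth}, $t^2\sim2\ell$.

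The closest lower bounds concern particular designs and $k$-sparse vectors. For Gaussian designs, \citet{vg18} treat the closely related proportion of explained variation. Their bound on the squared error is of order $n^{-1}+\min\{1,(kn^{-1}\log p)^2\}$ when $k\le p^{1/2-\epsilon}$. It stops growing at $p/n^2$ when $k$ reaches $p^{1/2}$, and moment estimators such as that of \citet{dicker14} attain this level. For the identity design, \citet{ccnt21} show that the optimal absolute error is of order $n^{-1/2}+k/[n\{1+\log_+(k^2/n)\}]$, with the logarithm in the denominator. In both problems, then, the lasso rate can be beaten once $k$ is well above $p^{1/2}$. We show that the worst case over designs has no such transition.

\subsection{A least favorable design}
The next result says that, on a suitable design, a signal with $x\approx\delta$ cannot be told apart from a negligible signal and a variance larger by $\delta$. We write $\TV$ for the total variation distance between the laws of two random vectors.

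\begin{proposition}\label{prop:hide}
Under \eqref{eq:growth} there are designs $X^\circ\in\real^{n\times p}$ with the following property. For every sequence $\delta\in(0,1]$ with $n\delta/\ell\to\infty$, there are random vectors $\beta^+$ and $\beta^-$, independent of $z\sim N(0,I_n)$, such that
\begin{gather}
\lambda\norm{\beta^+}_1\le\{1+o_P(1)\}\delta,\qquad\lambda\norm{\beta^-}_1=o_P(\delta),\label{eq:norms}\\
\sup_{v\ge1}\TV\big\{X^\circ\beta^++v^{1/2}z,\ X^\circ\beta^-+(v+\delta)^{1/2}z\big\}\to0.\label{eq:tv}
\end{gather}
\end{proposition}

We outline the construction here. A sum of $n\delta/T^2$ independent isotropic vectors of length $T$ adds $\delta$ to the variance of each coordinate. If each vector is a multiple of a column, the sum has $\lambda\norm\beta_1\le\delta t/T$. We therefore want $T\sim(2\ell)^{1/2}$, with only about $ne^{T^2/2}$ columns. When $\ell\gg\log n$, random columns suffice, by the soft covering argument of information theory \citep{wyner75,hv93}. For smaller $p$, the error of that argument is too large to be summed over all the vectors.

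Instead, we start from very short vectors, which imitate Gaussian noise to high accuracy after a small correction, and lengthen them recursively. At each step, $s$ copies of one vector are placed in random positions, with enough positions available that a single copy is hard to detect. The resulting density is then nearly a polynomial of low degree in $s$. Hence $J$ copies arriving together can be exchanged for $J$ separate arrivals, provided that rare clusters of other sizes are added under both hypotheses. These clusters have negligible total $\ell_1$ norm and are represented by coordinate vectors, so they need no further columns. Each step multiplies the length by $J^{1/2}$.

The use of two priors with matching moments goes back to \citet{lns99}; see also \citet{cl11}. Symmetrization followed by Markov's inequality on a grid is borrowed from \citet{ez64} and \citet{ns94}. Reusing one random vector in several places, recursively, is suggested by the generator of \citet{nisan92}.

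\subsection{Theoretical results}
\begin{theorem}\label{thm:minimax}
Suppose that \eqref{eq:growth} holds and $R^2\log(p/n)/n\to0$. Then
\begin{equation}\label{eq:minimax}
\sup_X\mathcal M(X,R)\ \sim\ \mathcal M(X^\circ,R)\ \sim\ \frac2n+\frac{R^2\log(p/n)}{2n}.
\end{equation}
The estimator $\tilde\sigma_R^2$ attains this bound uniformly over designs.
\end{theorem}

\begin{corollary}\label{cor:rate}
Under \eqref{eq:growth}, $\sup_X\mathcal M(X,R)\asymp\min[1,\,n^{-1}\{1+R^2\log(p/n)\}]$ uniformly in $R\ge0$.
\end{corollary}

The bound in Theorem~\ref{thm:upper} is asymptotically $2/n+x^2$. Its second term is four times that of \eqref{eq:minimax}. This factor cannot be avoided by an estimator whose guarantee, like \eqref{eq:yb}, scales with the actual size of $\beta^*$.

\begin{theorem}\label{thm:adapt}
Suppose that \eqref{eq:growth} holds, and let $A,B\ge0$ be constants. If, for infinitely many $n$, some estimator on the design $X^\circ$ satisfies
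\[
\E\Big\{\Big(\frac{\hat\sigma^2}{\sigma^2}-1\Big)^2\Big\}\le\frac An+Bx^2\qquad\text{for all $(\beta^*,\sigma)$ with $x\le n^{-1/4}$},
\]
then $A\ge2$ and $B\ge1$.
\end{theorem}

\begin{remark}
The exponent $1/2$ in \eqref{eq:growth} cannot be increased. The estimator $n^{-1}\norm y_2^2$ has risk at most $2/n+4R^2/n+R^4$. If $\ell/n^{1/2}\to\infty$ and $R^2=1/\ell$, this is asymptotic to $2/n$, so \eqref{eq:minimax} fails.
\end{remark}

We do not know the minimax risk when $p\ge n$ and $\log(p/n)=O\{(\log\log n)^2\}$, although Theorem~\ref{thm:upper} applies there. The remainder $\eta$ tends to zero slowly and has not been optimized, so our comparisons of constants are asymptotic. We have not studied the estimator numerically.

\newpage
\begin{appendices}
\section{Proof of Lemma \ref{lem:dist}}
The inequality of \citet{sidak67} states that centered jointly Gaussian variables satisfy $\Prob(\max_j|Z_j|\le t)\ge\prod_j\Prob(|Z_j|\le t)$. Taking $Z_j=n^{-1/2}X_j^Tz$ gives $\Prob(z\in\C)\ge(1-u)^p$, where, since $t>2.4$,
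\[
u=\Prob(|z_1|>t)\le\Big(\frac2\pi\Big)^{1/2}\frac{e^{-t^2/2}}{t}\le\frac{0.04\,n}{t(n+p)}<0.02 .
\]
The inequality of \citet{tal96} states that the squared quadratic Wasserstein distance between a law $Q$ and $N(0,I_n)$ is at most twice the Kullback--Leibler divergence of $Q$ from $N(0,I_n)$. Let $Q$ be the law of $z$ given $z\in\C$. As $Q$ is supported on $\C$,
\[
\E\norm{z-\Pi_1(z)}_2^2\le-2\log\Prob(z\in\C)\le\frac{2pu}{1-u}\le\frac n{10t}.
\]

\section{Proof of Lemma \ref{lem:det}}
The dual form of \eqref{eq:pilot} is
\begin{equation}\label{eq:dual}
\hat s(y)=\max\{n^{-1}y^Tv:\ v\in\C,\ \norm v_2\le n^{1/2}\}.
\end{equation}
The feasible set is a symmetric convex body, so $\hat s$ is a norm bounded by $n^{-1/2}\norm y_2$. In particular, it is $n^{-1/2}$-Lipschitz.

Let $y\ne0$; the case $y=0$ is immediate. Since $r=\Pi_{\hat s}(y)$ and $0\in\C$, we have $y^Tr\ge\norm r_2^2$. If $\norm r_2>n^{1/2}\hat s$, then $v=n^{1/2}r/\norm r_2$ is feasible in \eqref{eq:dual} and gives $\hat s\ge n^{-1/2}\norm r_2$, a contradiction. Hence
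\begin{equation}\label{eq:rnorm}
\norm r_2\le n^{1/2}\hat s .
\end{equation}
For $s>0$ put $\rho=s/\hat s$. The vector $y-r$ is normal to $s\C$ at $\rho r$, so $I-\Pi_s$ maps $y+(\rho-1)r$ to $y-r$. Because $I-\Pi_s$ is $1$-Lipschitz, $\norm{\Pi_s(y)-r}_2\le|\rho-1|\norm r_2$. With \eqref{eq:rnorm}, this proves \eqref{eq:scale}. Taking $s=\hat s(y')$ then gives
\[
\norm{r(y')-r(y)}_2\le\norm{\Pi_s(y')-\Pi_s(y)}_2+n^{1/2}|\hat s(y')-\hat s(y)|\le2\norm{y'-y}_2 .
\]

Partition $\real^n\setminus\{0\}$ into finitely many measurable sets according to $\mathcal E$ and the sign vector $g$ of $X_{\mathcal E}^Tr$. On one such set, let $P$ project onto the column space of $X_{\mathcal E}$. The optimality conditions show that $y-r$ lies in this space and that $X_{\mathcal E}^Tr=n\lambda\hat sg$. Therefore, on this set,
\[
r(y)=(I_n-P)y+\hat s(y)w,\qquad w=n\lambda(X_{\mathcal E}^T)^+g,
\]
with $P=0$ and $w=0$ if $\mathcal E$ is empty. As $\hat sw=Pr$, \eqref{eq:rnorm} gives $\norm w_2\le n^{1/2}$. Two Lipschitz maps that agree on a measurable set have equal Jacobians almost everywhere on it. The claim follows with $N=w(\nabla\hat s)^T$.

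\section{Proof of Proposition \ref{prop:exp}, Theorem \ref{thm:upper} and Corollary \ref{cor:known}}
By equivariance, take $\sigma=1$. Write $z=\varepsilon$, $\mu=X\beta^*$, $h=z-r(\mu+z)$ and $\omega=x+t^{-1}+n^{-1}\le3$. Let $|W|_q=(\E|W|^q)^{1/q}$, and let $\lesssim$ hide absolute constants.

We use three facts about $z\sim N(0,I_n)$. If $F$ is real-valued and $1$-Lipschitz, then $\Var F(z)\le1$ and $\Prob\{F(z)>\E F(z)+a\}\le e^{-a^2/2}$ for $a>0$. If $h:\real^n\to\real^n$ is Lipschitz, then $S=z^Th-\dv h$ has mean zero and
\begin{equation}\label{eq:bz}
\E S^2\le\E\norm h_2^2+\E\norm{\nabla h}_F^2;
\end{equation}
see \citet[Theorem 2.1 and (2.6)]{bz21}.

\paragraph{Step 1: the residual is close to the noise.}
Put $\bar s=\E\hat s(y)>0$ and $\zeta=(10t)^{-1/2}$. Evaluating \eqref{eq:pilot} at $\beta^*$ gives $\bar s\le1+x$. Since $2\hat s(z)\le\hat s(\mu+z)+\hat s(\mu-z)$, we also have $\bar s\ge\E\hat s(z)$.

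Let $z'$ be the projection of $z$ onto the ball of radius $n^{1/2}$, so that $\E\norm{z-z'}_2^2\le\Var\norm z_2\le1$. The vector $v=\Pi_1(z')$ is feasible in \eqref{eq:dual}, and $\norm{z-v}_2\le\norm{z-\Pi_1(z)}_2+\norm{z-z'}_2$. Lemma~\ref{lem:dist} and the Cauchy--Schwarz inequality give
\[
\bar s\ge1-n^{-1}\E\{z^T(z-v)\}\ge1-\zeta-n^{-1/2}.
\]

Let $\bar r=\Pi_{\bar s}(y)$ and $r_0=\Pi_{\bar s}(z)$. By \eqref{eq:scale}, firm nonexpansiveness of projections and H\"older's inequality,
\begin{equation}\label{eq:firm}
\E\norm{r-\bar r}_2^2\le n\Var\hat s\le1,\qquad
\norm{\bar r-r_0}_2^2\le\mu^T(\bar r-r_0)\le2n\bar sx\le4nx .
\end{equation}
Comparison with the point $\min(\bar s,1)\Pi_1(z)\in\bar s\C$ gives $\norm{z-r_0}_2\le\norm{z-\Pi_1(z)}_2+(1-\bar s)_+\norm z_2$. Together, these bounds yield
\begin{equation}\label{eq:h}
(\E\norm h_2^2)^{1/2}\le2n^{1/2}(\zeta+x^{1/2})+2\lesssim(n\omega)^{1/2}.
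\end{equation}

\paragraph{Step 2: the degrees of freedom.}
By Lemma~\ref{lem:det}, $h$ is a $3$-Lipschitz function of $z$, and almost surely $|\dv h-\hat d|\le1$ and $\norm{\nabla h}_F^2\le2\hat d+2$. Hence \eqref{eq:bz} and \eqref{eq:h} give
\begin{equation}\label{eq:df}
\E\hat d\le1+\E(z^Th)\lesssim n\omega^{1/2},\qquad |S|_2\lesssim n^{1/2}\omega^{1/4}.
\end{equation}

We claim that $U=(\hat d-n/2)_+$ satisfies
\begin{equation}\label{eq:U}
|U|_2\lesssim\omega^{1/4}(n^{1/2}+nx).
\end{equation}
If $x\ge10^{-4}$ or $n\le10^4$, this follows from $U\le n$. Otherwise, since $2\zeta<0.41$, \eqref{eq:h} gives $\E\norm h_2\le0.45n^{1/2}$. By concentration, outside an event of probability at most $2e^{-n/K}$, we have $\norm h_2\le0.48n^{1/2}$ and $\norm z_2\le1.04n^{1/2}$. Then $z^Th\le n/2$, and so $U\le|S|+1$. Using $U\le n$ on the exceptional event proves \eqref{eq:U}.

\paragraph{Step 3: the bias.}
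Let $b_0=n^{-1}\E(\mu^T\bar r)$. By symmetry $\E r_0=0$, so \eqref{eq:firm} gives $b_0\ge0$. H\"older's inequality gives $b_0\le\bar sx\le x+x^2$. Put $b=\min(b_0,x)$.

Since $\norm\mu_2\le n^{1/2}\norm{\beta^*}_1=nx/t$, the variable $n^{-1}\mu^T\bar r$ is an $(x/t)$-Lipschitz function of $z$. Also $|n^{-1}\mu^T(r-\bar r)|_2\le x/t$ by \eqref{eq:firm}. Therefore
\begin{equation}\label{eq:bias}
|n^{-1}\mu^Tr-b|_2\le2x/t+x^2\le2\omega x .
\end{equation}

\paragraph{Step 4: the ratio.}
The denominator of \eqref{eq:mid} is $n-\hat d+U=n(1-\theta)$, where $\theta=\min(\hat d/n,1/2)$. The numerator is $\mu^Tr+\norm z_2^2-S-\dv h$. With $V=n^{-1}\norm z_2^2-1$, we obtain
\[
(1-\theta)(\smid-1)=V+b+W,\qquad W=(n^{-1}\mu^Tr-b)+n^{-1}(\hat d-\dv h-S-U).
\]
By \eqref{eq:df}--\eqref{eq:bias}, $|W|_2\lesssim\omega^{1/4}(n^{-1/2}+x)$. Moreover $|\theta|_4\le(\E\hat d/n)^{1/4}\lesssim\omega^{1/8}$ and $|V+b|_4\lesssim n^{-1/2}+x$. It follows that
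\[
|\smid-1-V-b|_2\le2|\theta|_4|V+b|_4+2|W|_2\lesssim\omega^{1/8}(n^{-1/2}+x),
\]
which is Proposition~\ref{prop:exp}.

Theorem~\ref{thm:upper} follows from the triangle inequality and $\E(V+b)^2=2/n+b^2\le2/n+x^2$. For Corollary~\ref{cor:known}, argue in the same way from $|\tilde\sigma_R^2-1|\le|\smid-1-\lambda R/2|$ and $|b-\lambda R/2|\le\lambda R/2$.

\section{Proof of Proposition \ref{prop:hide}}
Throughout this appendix $n$ is sufficiently large, and $\phi$ denotes the standard normal density in the relevant dimension. We treat separately the values of $n$ with $\ell\le(\log n)^2$ and those with $\ell>(\log n)^2$.

\subsection{Two auxiliary lemmas}
Both lemmas are standard, and we include the proofs for completeness.

\begin{lemma}\label{lem:cover}
Let $\rho,a>0$, and let $D\ge\exp(\rho^2/2+a\rho+a^2)$ be an integer. Put $w(u,y)=\exp(u^Ty-\norm u_2^2/2)$.
\begin{enumerate}
\item[(i)] If $\norm u_2=\rho$ and $y_1,\dots,y_D$ are independent standard normal vectors, then\\ $\E|D^{-1}\sum_lw(u,y_l)-1|\le2e^{-a^2/2}$.
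\item[(ii)] If $Q$ is a law on the centered ball of radius $\rho$, there are $u_1,\dots,u_D$ in this ball with\\ $\norm{D^{-1}\sum_l\phi(\cdot-u_l)-Q*\phi}_{L^1}\le2e^{-a^2/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau=\exp(\rho^2/2+a\rho)$. For independent copies $W_l$ of a nonnegative variable $W$, truncation at $\tau$ gives
\[
\E\Big|D^{-1}\sum_lW_l-\E W\Big|\le2\E(W1_{W>\tau})+(\tau\E W/D)^{1/2}.
\]
For $\norm u_2\le\rho$ and standard normal $y$, we have $\E w(u,y)=1$. With $Z\sim N(0,1)$, a change of measure gives
\[
\E\{w(u,y)1_{w(u,y)>\tau}\}=\Prob(\norm u_2^2/2+\norm u_2Z>\log\tau)\le\Prob(Z>a)\le e^{-a^2/2}/2.
\]
This proves (i). For (ii), draw the $u_l$ independently from $Q$, apply the first display conditionally on $y$, and average over $y$ using Jensen's inequality. The expected $L^1$ distance is at most $2e^{-a^2/2}$, so some realization satisfies the bound.
\end{proof}

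Markov's inequality states that a polynomial $g$ of degree at most $L$ satisfies $\sup_I|g'|\le2L^2|I|^{-1}\sup_I|g|$ on any compact interval $I$.

\begin{lemma}\label{lem:poly}
Let $u_1<\dots<u_M$ be equally spaced, with $M\ge2L^2+1$, and let $I=[u_1,u_M]$. Let $\Lambda$ be a linear functional on polynomials of degree at most $L$ such that $|\Lambda g|\le c\sup_I|g|$. Then $\Lambda g=\sum_sc_sg(u_s)$ for some coefficients with $\sum_s|c_s|\le2c$.
\end{lemma}
\begin{proof}
Every point of $I$ is within $|I|/\{2(M-1)\}$ of a node. Markov's inequality gives $\sup_I|g|\le\max_s|g(u_s)|+\frac12\sup_I|g|$, and hence $|\Lambda g|\le2c\max_s|g(u_s)|$. By the Hahn--Banach theorem, $\Lambda$ extends to $(\real^M,\norm\cdot_\infty)$ with norm at most $2c$.
\end{proof}

\subsection{The design when $\ell\le(\log n)^2$}
For a finitely supported signed measure $\nu$ on $\real^d$, write
\[
\mathcal L_\nu\phi=\int\{\phi(\cdot-u)-\phi\}\,\nu(\mathrm du).
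\]
A \emph{scheme} of radius $\rho$ in $\real^d$ is a pair $(\alpha,\kappa)$ of finitely supported measures, where $\alpha$ is a probability measure on the sphere of radius $\rho$ and $\kappa$ is signed. With $\nu=\rho^{-2}\alpha+\kappa$ and $\Delta$ the Laplacian, we define its
\[
\text{size}=|\operatorname{supp}\alpha|,\qquad
\text{cost}=\int\norm u_1\,|\kappa|(\mathrm du),\qquad
\text{error}=\Big\|\mathcal L_\nu\phi-\frac{\Delta\phi}{2d}\Big\|_{L^1}.
\]

A scheme can be \emph{spread} to $\real^{d'}$, for $d'\ge d$, as follows. Take a family of ordered $d$-subsets of the coordinates that covers every coordinate equally often. Embed the scheme in each subset, with zeros elsewhere, and average. This does not increase the cost. Nor does it increase the error. Indeed, each embedding multiplies the error function by a Gaussian density in the remaining coordinates, and the partial Laplacians divided by $d$ average to $\Delta/d'$.

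\paragraph{Parameters.}
Let
\[
L=\lceil3\log n\rceil,\qquad M=2L^{13},\qquad a=\{2\log(2M)\}^{1/2},\qquad
J=\Big\lceil\max\Big(\frac{\ell^{1/2}}{\log L},\frac{\ell}{\log n}\Big)\Big\rceil .
\]
By \eqref{eq:growth} and $\ell\le(\log n)^2$,
\begin{equation}\label{eq:J}
J\to\infty,\qquad J(\log L)^2=o(\ell),\qquad J\le L^2,\qquad \ell/J\le\log n .
\end{equation}
Let $T\in[\ell^{1/2},(2\ell)^{1/2}]$, to be fixed below; note that $T\le L$. Let $m$ be the least integer with $TJ^{-m/2}\le L^{-6}$, and put $\rho_k=TJ^{(k-m)/2}$ for $0\le k\le m$. Then $m=O(\log L)$, $L^{-7}\le\rho_0\le L^{-6}$ and $\rho_m=T$.

We construct schemes $(\alpha_k,\kappa_k)$ of radius $\rho_k$ in dimensions $d_k$ such that every nonzero entry of every atom of $\alpha_k$ is $\pm\rho_0$, and
\begin{equation}\label{eq:induct}
\text{size}\le2d_k^J,\qquad\text{cost}\le4(k+1)L^{-2},\qquad\text{error}\le(k+1)e^{-L}.
\end{equation}

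\paragraph{The initial scheme.}
Let $d_0=1$, and let $\alpha_0$ be uniform on $\{-\rho_0,\rho_0\}$. For polynomials of degree at most $L$, define
\[
\Lambda g=g'(0)-\frac{g(\rho_0)-g(-\rho_0)}{2\rho_0}.
\]
The mean value theorem and two applications of Markov's inequality give $|\Lambda g|\le\rho_0L^4\sup_{[-1,1]}|g|$. Apply Lemma~\ref{lem:poly} on $[-1,1]$. Since $M$ is even, no node $u_s$ is zero. Let $\kappa_0$ put mass $c_s/u_s$ at $u_s$. Its cost is $\sum_s|c_s|\le2L^{-2}$.

The measure $\nu_0=\rho_0^{-2}\alpha_0+\kappa_0$ satisfies $\int ug(u)\,\nu_0(\mathrm du)=g'(0)$ for all such $g$. Its moments of orders $1,\dots,L+1$ thus vanish, except for the second, which equals one. All higher moments are at most two in absolute value. Now $\phi(y-u)=\phi(y)\sum_{i\ge0}u^iH_i(y)/i!$, where the Hermite polynomials satisfy $\phi H_2=\phi''$ and $\norm{\phi H_i}_{L^1}\le(i!)^{1/2}$. The error is therefore at most $2\sum_{i\ge L+2}(i!)^{-1/2}\le e^{-L}$.

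\paragraph{The recursive step.}
Suppose that $(\alpha_k,\kappa_k)$ is given, with $k<m$. Put
\[
D_k=\lceil\exp(\rho_k^2/2+a\rho_k+a^2)\rceil,\qquad d_{k+1}=MD_kd_k.
\]
Divide $y\in\real^{d_{k+1}}$ into $M$ groups, the $i$th consisting of $D_k$ blocks $y_{il}\in\real^{d_k}$. For $s=1,\dots,M$, let $\alpha^{[s]}$ be the law of the following vector. Draw one $u\sim\alpha_k$. Independently, choose $s$ distinct groups uniformly at random, and one block uniformly and independently within each. Put the same $u$ in all the chosen blocks, and zeros elsewhere.

Spreading $(\alpha_k,\kappa_k)$ over the $MD_k$ blocks gives a scheme $(\alpha^{[1]},\bar\kappa)$. Write $\bar\nu=\rho_k^{-2}\alpha^{[1]}+\bar\kappa$.

For fixed $u$, let $\xi_i=D_k^{-1}\sum_lw(u,y_{il})-1$. When $y$ has density $\phi$, the $\xi_i$ are independent, and $\E|\xi_i|\le1/M$ by Lemma~\ref{lem:cover}(i). Let $\Xi_q(y)$ be the average of $\prod_{i\in G}\xi_i$ over $u\sim\alpha_k$ and over all $q$-subsets $G$ of the groups. Then $\norm{\phi\,\Xi_q}_{L^1}\le M^{-q}$.

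Given $u$ and the chosen groups, the likelihood ratio with respect to $\phi$ is the product of $1+\xi_i$ over those groups. Expanding the product and averaging gives
\begin{equation}\label{eq:expand}
s^{-1}\mathcal L_{\alpha^{[s]}}\phi=\phi\sum_{q=1}^Mg_q(s)\,\Xi_q,\qquad g_q(s)=\frac1s\binom sq .
\end{equation}
Here $g_q$ is a polynomial of degree $q-1$, and $0\le g_q(s)\le M^q/q!$ for $s=1,\dots,M$.

By Markov's inequality, $|g(1)-g(J)|\le2JL^2(M-1)^{-1}\sup_{[1,M]}|g|$ for polynomials of degree at most $L$. Lemma~\ref{lem:poly} then gives coefficients such that, for all these polynomials,
\begin{equation}\label{eq:cs}
g(1)=g(J)+\sum_{s=1}^Mc_sg(s),\qquad\sum_s|c_s|\le\frac{4JL^2}{M-1}\le4L^{-9}.
\end{equation}
Define
\[
\alpha_{k+1}=\alpha^{[J]},\qquad\kappa_{k+1}=\bar\kappa+\rho_k^{-2}\sum_{s=1}^M\frac{c_s}{s}\alpha^{[s]}.
\]
This scheme has radius $J^{1/2}\rho_k=\rho_{k+1}$, and the nonzero entries of the atoms of $\alpha_{k+1}$ are still $\pm\rho_0$. Its size is at most $2d_k^J(MD_k)^J=2d_{k+1}^J$. Every atom of $\alpha^{[s]}$ has $\ell_1$ norm $s\rho_k^2/\rho_0$, so the cost increases by at most $\sum_s|c_s|/\rho_0\le4L^{-2}$.

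For the error, let $\nu_{k+1}=\rho_{k+1}^{-2}\alpha_{k+1}+\kappa_{k+1}$. By \eqref{eq:expand},
\[
\mathcal L_{\nu_{k+1}}\phi-\mathcal L_{\bar\nu}\phi=\rho_k^{-2}\phi\sum_{q=1}^M\Big\{g_q(J)+\sum_sc_sg_q(s)-g_q(1)\Big\}\Xi_q .
\]
The terms with $q\le L+1$ vanish by \eqref{eq:cs}. The others have total $L^1$ norm at most $3L^{14}\sum_{q\ge L+2}1/q!\le e^{-L}$. This proves \eqref{eq:induct}.

\paragraph{Counting the columns.}
We have $\sum_{k<m}\rho_k^2\le T^2/(J-1)$ and $\sum_{k<m}\rho_k\le T/(J^{1/2}-1)$. Hence
\begin{align*}
J\log d_m&\le\frac{JT^2}{2(J-1)}+\frac{JaT}{J^{1/2}-1}+Jm(a^2+1+\log M)\\
&=\frac{T^2}2+O\Big\{\frac\ell J+(J\ell\log L)^{1/2}+J(\log L)^2\Big\}=\frac{T^2}2+o(\ell)
\end{align*}
by \eqref{eq:J}, uniformly over the allowed $T$. We may therefore fix $T\sim(2\ell)^{1/2}$ such that $3d_m^J\le e^\ell=p/n$. Then $d_m\le e^{\ell/J}\le n$.

Spread $(\alpha_m,\kappa_m)$ over the $n$ cyclic intervals of length $d_m$ in $\{1,\dots,n\}$. This gives a scheme $(\alpha,\kappa)$ of radius $T$ in $\real^n$ with
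\begin{equation}\label{eq:final}
\text{size}\le2nd_m^J\le p-n,\qquad\text{cost}=o(1/T),\qquad\text{error}=o(1/n).
\end{equation}
The columns of $X^\circ$ are the $n$ scaled coordinate vectors $n^{1/2}e_i$ and the vectors $n^{1/2}u/T$ for $u\in\operatorname{supp}\alpha$, with repetitions to make $p$ in all. The design does not depend on $\delta$.

\subsection{The priors when $\ell\le(\log n)^2$}
Let $\kappa=\kappa_+-\kappa_-$ be the Jordan decomposition. Put $\nu_+=T^{-2}\alpha+\kappa_+$, $\nu_-=\kappa_-$ and $\nu=\nu_+-\nu_-$. For $w\ge0$, let $U_w^\pm$ be the sum of the points of a Poisson process with intensity $nw\nu_\pm$, the two processes being independent.

We write $U_\delta^\pm=X^\circ\beta^\pm$ by representing each point from the component $T^{-2}\alpha$ through its own column, and every other point through the coordinate columns. Then
\[
n^{1/2}\norm{\beta^+}_1\le TN_0+Y_+,\qquad n^{1/2}\norm{\beta^-}_1\le Y_-,
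\]
where $N_0$ is Poisson with mean $n\delta/T^2\to\infty$, and $Y_\pm\ge0$ have mean $o(n\delta/T)$ by \eqref{eq:final}. Since $n^{1/2}\lambda=t\sim T$, this proves \eqref{eq:norms}.

Fix $v\ge1$. For $0\le w\le\delta$, let $G_w$ be the law of $U_w^++U_{\delta-w}^-+(v+\delta-w-1)^{1/2}z$, and let $F_w=G_w*\phi$. The two densities in \eqref{eq:tv} are $F_\delta$ and $F_0$. With $\psi_\pm(\omega)=\int(e^{\mathrm i\omega^Tu}-1)\,\nu_\pm(\mathrm du)$, the Fourier transform of $F_w$ is
\[
\exp\{nw\psi_+(\omega)+n(\delta-w)\psi_-(\omega)-(v+\delta-w)\norm\omega_2^2/2\}.
\]
Differentiating in $w$ and using uniqueness of Fourier transforms, we obtain
\[
F_\delta-F_0=n\int_0^\delta G_w*\Big(\mathcal L_\nu\phi-\frac{\Delta\phi}{2n}\Big)\,\mathrm dw .
\]
Convolution with a probability measure does not increase the $L^1$ norm. So $\norm{F_\delta-F_0}_{L^1}$ is at most $n\delta$ times the error in \eqref{eq:final}, for every $v\ge1$. This proves \eqref{eq:tv}.

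\subsection{The design and priors when $\ell>(\log n)^2$}
Put $a=2(\log n)^{1/2}$, $T=(2\ell)^{1/2}-2a$ and $\tau=T^2/(n^{1/2}+a)^2$. Then $T\sim t$, $n\tau\sim T^2$ and $T^2/2+aT+a^2\le\log p$. Let $Q$ be $N(0,\tau I_n)$ conditioned on the ball of radius $T$. The complement of this ball has probability at most $e^{-a^2/2}=n^{-2}$.

Lemma~\ref{lem:cover}(ii) gives $u_1,\dots,u_p$ of length at most $T$ such that, for $j$ uniform on $\{1,\dots,p\}$,
\[
\TV\{u_j+z,\ (1+\tau)^{1/2}z\}\le2n^{-2}.
\]
Choose the column $X_j^\circ$ so that $u_j$ is a multiple of it. Let $\beta^-=0$, and let $X^\circ\beta^+$ be the sum of $k=\lfloor\delta/\tau\rfloor\le n$ independent uniform draws from $u_1,\dots,u_p$, each represented through its own column. Then $\lambda\norm{\beta^+}_1\le ktT/n\le\{1+o(1)\}\delta$, which is \eqref{eq:norms}.

Replace the $k$ summands by Gaussian vectors one at a time. For $v\ge1$, this shows that the law of $X^\circ\beta^++v^{1/2}z$ is within $2k/n^2$ of $N\{0,(v+k\tau)I_n\}$ in total variation. The Kullback--Leibler divergence of $N\{0,(v+\delta)I_n\}$ from the latter law is at most $n\tau^2/4=O(\ell^2/n)$, which tends to zero by \eqref{eq:growth}. Pinsker's inequality gives \eqref{eq:tv}.

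\section{Proof of Theorem \ref{thm:minimax} and Corollary \ref{cor:rate}}
The right-hand side of \eqref{eq:minimax} is asymptotic to $2/n+(\lambda R)^2/4$. The upper bound follows from Corollary~\ref{cor:known}, since $\eta(\lambda R)\to0$.

For the lower bound, we may pass to a subsequence along which $n^{1/2}\lambda R$ has a limit in $[0,\infty]$. Fix $\epsilon\in(0,1)$ and $H>0$. If the limit is positive, put $\delta=(1-\epsilon)\lambda R$. Then $n\delta/\ell\to\infty$ by \eqref{eq:growth}, and we take $\beta^\pm$ from Proposition~\ref{prop:hide}. If the limit is zero, put $\delta=0$ and $\beta^\pm=0$. In both cases \eqref{eq:tv} holds and $\Prob(\norm{\beta^\pm}_1>R)\to0$.

Let $w=Hn^{-1/2}$. Independently of $\beta^\pm$ and $z$, draw $v$ from the density $(2/w)\sin^2\{\pi(v-1)/w\}$ on $[1,1+w]$. Put
\[
y^+=X^\circ\beta^++v^{1/2}z,\qquad y^-=X^\circ\beta^-+(v+\delta)^{1/2}z .
\]
Take any estimator with maximal risk $\varrho$, and let $\hat v$ be its truncation to $[1,1+w+\delta]$. For variances in this interval, truncation does not increase the squared error and bounds it by $(w+\delta)^2$. Such variances are at least one, so the parameter constraint holds whenever $\norm{\beta^\pm}_1\le R$. Therefore, uniformly over estimators,
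\[
(1+w+\delta)^2\varrho\ge\tfrac12\E\{\hat v(y^+)-v\}^2+\tfrac12\E\{\hat v(y^-)-v-\delta\}^2-o\{(w+\delta)^2\}.
\]
By \eqref{eq:tv}, replacing $y^+$ by $y^-$ changes only the last term. Thus
\[
(1+w+\delta)^2\varrho\ge\E\{\hat v(y^-)-\delta/2-v\}^2+\delta^2/4-o\{(w+\delta)^2\}.
\]

The van Trees inequality \citep{gl95} states that, in a regular model with a smooth prior density vanishing at the ends of its support, the Bayes mean squared error is at least the reciprocal of the sum of the expected Fisher information and the information of the prior. Conditionally on $\beta^-$, the Fisher information about $v$ in $y^-$ is $n/\{2(v+\delta)^2\}\le n/2$. The information of the prior is $4\pi^2/w^2$. Hence
\[
\{1+o(1)\}\mathcal M(X^\circ,R)\ge\frac{2}{n(1+8\pi^2/H^2)}+\frac{\delta^2}4-o(n^{-1}+\delta^2).
\]
Letting $n\to\infty$, and then $H\to\infty$ and $\epsilon\to0$, proves the theorem.

The upper bound in Corollary~\ref{cor:rate} follows from Corollary~\ref{cor:known} and the estimator zero. For the lower bound, there is a $c>0$ such that, for all large $n$ and all $R$ with $R^2\ell/n\le c$, the risk $\mathcal M(X^\circ,R)$ is at least half the right-hand side of \eqref{eq:minimax}. Otherwise, a diagonal sequence would contradict the theorem. Larger values of $R$ are covered because $\mathcal M(X^\circ,R)$ is nondecreasing in $R$.

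\section{Proof of Theorem \ref{thm:adapt}}
Theorem~\ref{thm:minimax} with $R=0$ gives $A\ge2$. For the second claim, apply Proposition~\ref{prop:hide} with $\delta=n^{-1/4}/2$. Define $y^\pm$ as above with $v=1$, and let $\hat v$ be the estimator truncated to $[1,1+\delta]$.

Since $n^{-1}=o(\delta^2)$ and the squared errors are at most $\delta^2$, the assumed risk bound and \eqref{eq:norms} imply
\[
\E\{\hat v(y^-)-1-\delta\}^2=o(\delta^2),\qquad\E\{\hat v(y^+)-1\}^2\le\{B+o(1)\}\delta^2 .
\]
By \eqref{eq:tv}, the first relation also holds with $y^+$ in place of $y^-$. The triangle inequality then gives $\delta\le\{B^{1/2}+o(1)\}\delta$, so $B\ge1$.
\end{appendices}

\begin{thebibliography}{99}
\bibitem[Bellec(2019)]{bellec19} Bellec, P. C. (2019). Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. \emph{Bernoulli} 25. arXiv:1705.10696.
\bibitem[Bellec and Zhang(2021)]{bz21} Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49. arXiv:1811.04121.
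\bibitem[Belloni et al.(2011)]{bcw11} Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika} 98, 791--806.
\bibitem[Cai and Low(2011)]{cl11} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\bibitem[Comminges et al.(2021)]{ccnt21} Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.} 49. arXiv:1802.04230.
\bibitem[Dicker(2014)]{dicker14} Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101, 269--284.
\bibitem[Ehlich and Zeller(1964)]{ez64} Ehlich, H. and Zeller, K. (1964). Schwankung von Polynomen zwischen Gitterpunkten. \emph{Math. Z.} 86, 41--44.
\bibitem[Gill and Levit(1995)]{gl95} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
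\bibitem[Han and Verd\'u(1993)]{hv93} Han, T. S. and Verd\'u, S. (1993). Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39, 752--772.
\bibitem[Lepski et al.(1999)]{lns99} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\bibitem[Liu et al.(2020)]{lzf20} Liu, X., Zheng, S. and Feng, X. (2020). Estimation of error variance via ridge regression. \emph{Biometrika} 107, 481--488.
\bibitem[Nisan(1992)]{nisan92} Nisan, N. (1992). Pseudorandom generators for space-bounded computation. \emph{Combinatorica} 12, 449--461.
\bibitem[Nisan and Szegedy(1994)]{ns94} Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} 4, 301--313.
\bibitem[Reid et al.(2016)]{reid16} Reid, S., Tibshirani, R. and Friedman, J. (2016). A study of error variance estimation in lasso regression. \emph{Statist. Sinica} 26, 35--67.
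\bibitem[\v{S}id\'ak(1967)]{sidak67} \v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.
\bibitem[Stein(1981)]{stein81} Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
\bibitem[Sun and Zhang(2012)]{sz12} Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. \emph{Biometrika} 99, 879--898.
\bibitem[Talagrand(1996)]{tal96} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.
\bibitem[Tibshirani(1996)]{tib96} Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. R. Statist. Soc.} B 58, 267--288.
\bibitem[Tibshirani and Taylor(2012)]{tt12} Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. \emph{Ann. Statist.} 40, 1198--1232.
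\bibitem[Verzelen and Gassiat(2018)]{vg18} Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24. arXiv:1602.08006.
\bibitem[Wyner(1975)]{wyner75} Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21, 163--179.
\bibitem[Yu and Bien(2019)]{yb19} Yu, G. and Bien, J. (2019). Estimating the error variance in a high-dimensional linear model. \emph{Biometrika} 106, 533--546. arXiv:1712.02412.
\end{thebibliography}
\end{document}
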